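# TWO FIXED BANDWIDTHS OF THE GAUSSIAN KERNEL DETERMINE THE CONDITIONAL MEAN OF A BOUNDED SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive kernel regression estimate whose bandwidth stays away from zero converges to a biased curve. This paper asks whether such curves alone determine the true regression when the regressor is scalar, all variables are bounded, and the regressor's distribution is unknown. For the Gaussian kernel one bandwidth is not enough, but any two are. Unless the regression is constant, they also determine the regressor's distribution. For a non-constant regression, an error ε in the two curves gives an error of order log log(1/ε)/log(1/ε) in the bounded Lipschitz norm. This order cannot be improved even when the regressor's distribution is known. Two bandwidths also suffice for the Cauchy kernel. No finite number suffices for the Laplace, rectangular, triangular or Epanechnikov kernel. For time-invariant exponentially stable systems, the Gaussian result yields strongly consistent recovery from two fixed-bandwidth recursions, without mixing conditions.

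**Keywords:** Identifiability, Consistency, Non-parametric identification, Recursive estimation, Fixed bandwidth, Entire functions.

## 1. PROBLEM STATEMENT

Consider the system

$$\mathrm X[t]=\Xi(\mathrm X[t-1],e[t]) \tag{1}$$

with independent, identically distributed $e[t]$ and a non-random initial state. All components $\chi_l[t]$ of the state lie in $[-L,L]$, where $L\ge1$. The system is exponentially stable: two solutions driven by the same noise, from any two states, differ by at most $C\kappa^t$ with $\kappa<1$.

Driving $\mathrm X[t]$ and $\mathrm X[t+k]$ by the same last $t$ noise values shows that the law of $\mathrm X[t]$ converges at rate $\kappa^t$ in the Wasserstein distance. Under the limit law, let $\mu$ be the distribution of $\chi_j$, called the *design*, and put

$$m(x)=\mathbf M\{\chi_i\mid \chi_j=x\},\qquad d\nu=m\,d\mu .$$

Let $\mathcal P_L$ be the set of all pairs $(\mu,\nu)$ in which $\mu$ is a probability measure on $[-L,L]$ and $|m|\le L$. Every such pair comes from a system (1): take $e[t]$ with law $\mu$ and $\mathrm X[t]=(m(e[t]),e[t])$.

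Chernyshov (n.d.) estimates $m$ by two recursions whose bandwidth tends to a positive number $h$. At a constant bandwidth both reduce to

$$m_x[t]=m_x[t-1]+\frac{K_x[t]}{R_x[t]}\bigl(\chi_i[t]-m_x[t-1]\bigr),\qquad R_x[t]=R_x[t-1]+K_x[t], \tag{2}$$

where $K_x[t]=K((x-\chi_j[t])/h)$, $R_x[0]=0$ and $0/0=0$. For smooth kernels, that paper identifies the almost sure limit as

$$\Phi_h(x)=\frac{\int K((x-a)/h)\,d\nu(a)}{\int K((x-a)/h)\,d\mu(a)} . \tag{3}$$

It lists six kernels. Three have compact support: the rectangular, triangular and Epanechnikov kernels, equal to $1$, $1-|u|$ and $1-u^2$ for $|u|\le1$. The others are the Gaussian $e^{-u^2}$, the Laplace $e^{-|u|}$ and the Cauchy $(1+u^2)^{-1}$.

That paper connects $\Phi_h$ with $m$ by letting $h\to0$. The question here is what the limit curves reveal when $h$ stays fixed. *For how many bandwidths must $\Phi_h$ be known in order to determine $m$?*

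*Remark.* If the normalizing sum $R_x[t]$ is also reported, the numerator and denominator of (3) can be deconvolved separately. Here only the fitted curves are available, and the problem is nonlinear. For the Gaussian kernel, $\Phi_h$ is also the regression of $\chi_i$ on $\chi_j$ observed with an independent normal error of variance $h^2/2$. The question is then whether regression curves at finitely many error levels determine the error-free one.

## 2. MAIN RESULT

The ratio (3) goes back to Nadaraya (1964) and Watson (1964). Earlier ways of removing its bias fall into two groups.

The first group uses the distribution of the observed regressor. It includes deconvolution regression (Fan and Truong, 1993) and, for densities, reweighting at a fixed bandwidth (Cruz Cortés and Scott, 2017). For a compactly supported design observed $n$ times with normal errors, Wu and Yang (2020) obtained the optimal Wasserstein rate $\log\log n/\log n$.

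The second group uses only fitted curves. Jackknifing two bandwidths cancels the leading bias term as they tend to zero (Härdle, 1986). Simulation-extrapolation fits a parametric function of the error variance (Cook and Stefanski, 1994; Carroll et al., 1999). For the Gaussian kernel, a whole interval of bandwidths determines $m$ exactly, by analytic continuation in $h$. One can also read the smoothed design off the drift in the evolution equation for $\Phi_h$ recorded by Tanaka (2026, Section 4.2). No exact nonparametric result for finitely many bandwidths appears to be known.

Since $\arctan\Phi_h$ is the phase of a smoothing of $\mu+i\nu$, the problem is also related to reconstruction from phase (Hayes et al., 1980). It is complementary to the recovery of compactly supported functions from the moduli of their fractional Fourier transforms (Jaming, 2014).

For a signed measure $\lambda$, let $\|\lambda\|$ be the supremum of $|\int f\,d\lambda|$ over 1-Lipschitz functions with $|f|\le1$. Put

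$$\omega(\varepsilon)=\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)} .$$

A tilde marks the objects belonging to a second pair.

**Theorem 1.** *Let $K$ be Gaussian, let $0<h_1<h_2$, and let $I$ be a compact interval of positive length. There are $C,\varepsilon_0>0$, depending only on $L,h_1,h_2,I$, with the following property. If two pairs in $\mathcal P_L$ satisfy*

$$|\Phi_{h_k}-\tilde\Phi_{h_k}|\le\varepsilon\quad\text{on } I,\qquad k=1,2,$$

*where $0<\varepsilon\le\varepsilon_0$, then at least one of the following holds:*

*(a)* $\|\mu-\tilde\mu\|+\|\nu-\tilde\nu\|\le C\omega(\varepsilon)$;

*(b)* $\|\nu-c\mu\|+\|\tilde\nu-c\tilde\mu\|\le C\omega(\varepsilon)$ *for some* $c\in[-L,L]$.

*In particular, if the curves coincide on $I$ at both bandwidths, then either the pairs coincide or both regressions equal the same constant almost everywhere.*

Alternative (b) is unavoidable, because a constant regression gives a constant $\Phi_h$ under every design. The number of bandwidths, the boundedness assumption and the modulus are all sharp.

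**Theorem 2.** *Let $K$ be Gaussian.*

*(i) For any pair in $\mathcal P_L$, any $h>0$ and any real $b$, there is a pair in $\mathcal P_{L+|b|}$ with the same $\Phi_h$ and with regression $m(\cdot-b)$.*

*(ii) For any $h_1<h_2$, there are two normal designs and two different bounded regressions with the same $\Phi_{h_1}$ and $\Phi_{h_2}$.*

*(iii) For $L\ge2$, the function $\omega$ in Theorem 1 cannot be replaced by one that is $o(\omega)$. This remains true if $\mu=\tilde\mu$ is known and any fixed finite set of bandwidths is used.*

For the other five kernels the answer is as follows.

**Theorem 3.** *(i) For the Cauchy kernel, suppose that the curves of two pairs in $\mathcal P_L$ coincide on $I$ at two distinct bandwidths. Then either the pairs coincide or both regressions equal the same constant almost everywhere.*

*(ii) For the Laplace kernel and any finite set $H$ of bandwidths, there are two pairs in $\mathcal P_1$ whose designs have the same finite support, whose regressions differ on it, and for which $\Phi_h\equiv\tilde\Phi_h$ for all $h\in H$.*

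*(iii) For the three compactly supported kernels, (ii) holds even with $H=[h_0,\infty)$, for any $h_0>0$.*

Now run (2) with the Gaussian kernel at $h_1$ and $h_2$, and keep only the two curves on $I$. Choose $(\hat\mu_t,\hat\nu_t)\in\mathcal P_L$ whose curves (3) fit them best in the maximum norm, up to $1/t$. Choosing from a countable dense subset makes this selection measurable. Let $\hat m_t$ be the ratio (3) for the fitted pair, with the triangular kernel and bandwidth $b_t=(\log t)^{-1/3}$.

**Theorem 4.** *Let (1) satisfy the assumptions of Section 1, and let $m$ not be constant $\mu$-almost everywhere. With probability 1,*

$$\|\hat\mu_t-\mu\|+\|\hat\nu_t-\nu\|=O(\log\log t/\log t),$$

*and $\hat m_t(x)\to m(x)$ for $\mu$-almost every $x$.*

The idea behind Theorem 1 is as follows. Agreement at two bandwidths forces two functions, $\Phi_{h_1}$ and the ratio of the two denominators, to be uncorrelated under a family of localized weights. Boundedness makes the numerators of their derivatives Laplace transforms of compactly supported measures. Such transforms have few zeros near the positive real axis. Far from the data there is therefore a long window on which both functions are monotone, and two strictly monotone functions cannot be uncorrelated.

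## 3. THE THEOREM PROOFS

Until the end of the proof of Theorem 1, $C$ denotes positive constants depending only on $L,h_1,h_2,I$ and the number $A$ introduced below. They never depend on the pairs or on $N,\varepsilon,\eta$. The standard tools are stated in the Appendix.

### A covariance identity

Put

$$U(z)=\int e^{za-a^2/h_1^2}\,d\mu(a),\qquad V(z)=\int e^{za-a^2/h_1^2}\,d\nu(a),$$

and define $\tilde U,\tilde V$ in the same way. For real $x$ and $s$,

$$C^{-1}e^{-L|x|}\le U(x)\le e^{L|x|},\qquad e^{-L|s|}\le \frac{U(x+s)}{U(x)}\le e^{L|s|},\qquad |V(x)|\le LU(x). \tag{4}$$

The same bounds hold for the second pair.

Let $\tau=h_1^{-2}-h_2^{-2}$, let $g$ be the centred normal density of variance $2\tau$, and put $TF(x)=\int F(x+s)g(s)\,ds$. Since $\int e^{sa}g(s)\,ds=e^{\tau a^2}$, the operator $T$ replaces $h_1$ by $h_2$ in these transforms. Hence

$$\Phi_{h_1}(x)=\frac VU\Bigl(\frac{2x}{h_1^2}\Bigr),\qquad \Phi_{h_2}(x)=\frac{TV}{TU}\Bigl(\frac{2x}{h_2^2}\Bigr).$$

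Define $\varphi=V/U$ and $r=\tilde U/U$ on the real line, and put

$$E_1=\tilde VU-V\tilde U,\qquad E_2=T\tilde V\cdot TU-TV\cdot T\tilde U,$$

$$F_1=V'U-VU'=U^2\varphi',\qquad F_2=\tilde U'U-\tilde UU'=U^2r'.$$

Each of these four functions is the Laplace transform of a real measure on $[-2L,2L]$ of total variation at most $2L^2$. So each is entire, real on the real line, and bounded in modulus by $2L^2e^{2L|\operatorname{Re}z|}$. The hypothesis of Theorem 1 gives $|E_k|\le C\varepsilon$ on $I_k=2h_k^{-2}I$.

Let $S$ have the density $q_x(s)=U(x+s)g(s)/TU(x)$, and let $\Gamma(x)$ be the covariance of $\varphi(x+S)$ and $r(x+S)$. Their means are $TV/TU$ and $T\tilde U/TU$. Since $\varphi rU=\tilde V-E_1/U$, it follows that

$$\Gamma=\frac{E_2}{(TU)^2}-\frac{T(E_1/U)}{TU}. \tag{5}$$

### A window without sign changes

Fix $A\ge1$. For a positive integer $N$, consider the condition

$$\max_{[0,N]}|F_k|\ge e^{-AN},\qquad k=1,2. \tag{6}$$

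**Lemma 1.** *There is a constant $C_1$, independent of $\eta$, with the following property. For each $\eta\in(0,1)$ there is $B_\eta$ such that, if $N\ge4/\eta$ and (6) holds, then some $x\in[N,B_\eta N]$ satisfies, for both $F=F_1$ and $F=F_2$,*

$$|F(x)|\ge e^{-C_1x}, \tag{7}$$

$$|F(x+s)/F(x)|\le e^{C_1|s|+\eta^2s^2}\quad\text{for all real } s, \tag{8}$$

$$F(x+s)/F(x)\ge e^{-C_1|s|-1}\quad\text{for } |s|\le1/\eta . \tag{9}$$

*Proof.* For each of the two functions $F$, choose $x_0\in[0,N]$ with $|F(x_0)|\ge e^{-AN}$.

*Step 1: a scale with few zeros.* The function $f(z)=(2L^2)^{-1}e^{-2L(z+2N)}F(z)$ is bounded by 1 for $\operatorname{Re}z>-N$, and $|f(x_0)|\ge e^{-CN}$. By (A1), the zeros $\rho$ of $F$ in this half-plane satisfy

$$\sum_\rho\frac{4(x_0+N)(\operatorname{Re}\rho+N)}{|x_0+2N+\bar\rho|^2}\le CN .$$

For $Y\ge N$, let $D_Y$ be the disc $|z-3Y/2|\le Y$, and let $n(Y)$ count the zeros of $F_1F_2$ in it. Each zero in $D_Y$ contributes at least $N/(18Y)$ to the sum. The discs with $Y=6^lN$, $l\ge0$, are disjoint, so

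$$\sum_{l\ge0}\frac{n(6^lN)}{6^lN}\le C .$$

Hence there is $Y=6^lN$ with $l\le C/\eta^2$ and

$$n(Y)\le\eta^2Y/40 . \tag{10}$$

Fix this $Y$. The point $x$ will be found in $[Y,2Y]$.

*Step 2: the remote zeros.* On $|z-x_0|\le12Y$ one has $|F(z)/F(x_0)|<e^{CY}$. By (A2), $F$ has at most $CY$ zeros with $|\rho-x_0|\le6Y$. Summing over these zeros,

$$\Bigl|\frac{F'}{F}(z)-\sum_\rho\frac1{z-\rho}\Bigr|\le C\qquad\text{for } |z-x_0|\le3Y. \tag{11}$$

Integrating the holomorphic function in (11) from $x_0$ to $x\in[Y,2Y]$ gives

$$\log\Bigl|\frac{F(x)}{F(x_0)}\Bigr|\ge-CY-\sum_\rho\log^+\frac{6Y}{|x-\rho|}.$$

Each summand has integral at most $12Y$ over the real line. By Markov's inequality, $|F(x)|\ge e^{-CY}$ on $[Y,2Y]$ outside a set of length $Y/10$.

Let $P$ be the monic polynomial formed from the zeros of $F$ in $D_Y$. It has real coefficients. The other zeros in (11) are at distance at least $Y/4$ from $J=[3Y/4,9Y/4]$. Therefore

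$$F=PQ,\qquad Q\text{ is real and zero-free on }J,\qquad |Q'/Q|\le C\text{ on }J. \tag{12}$$

*Step 3: the nearby zeros.* Let $n=\deg P$. By (A3), $|P'/P|<1$ on the real line outside a set of length $2\pi n$.

Put $\sigma(x)=\sum|x-\rho|^{-2}$, summed over the zeros of $P$. Remove the intervals $|x-\operatorname{Re}\rho|\le1$. The integral of $\sigma$ over the rest of the line is at most $2n$. Thus $\sigma<\eta^2/4$ outside a set of length $2n+8n/\eta^2$.

By (10), the exceptional sets for both functions have total length at most

$$Y/5+(2\pi+2+8/\eta^2)\,\eta^2Y/40<Y.$$

Choose $x\in[Y,2Y]$ outside all of them. Then (7) holds.

Write $P(x+s)/P(x)=\prod(1+\zeta_\rho)$ with $\zeta_\rho=s/(x-\rho)$. By the choice of $x$,

$$\Bigl|\sum\operatorname{Re}\zeta_\rho\Bigr|\le|s|,\qquad \sum|\zeta_\rho|^2\le\eta^2s^2/4 .$$

The inequality $\log|1+\zeta|\le\operatorname{Re}\zeta+|\zeta|^2/2$, together with (12), gives (8) for $|s|\le Y/4$. For $|s|>Y/4$,

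$$|F(x+s)/F(x)|\le2L^2e^{2L(2Y+|s|)+CY}\le e^{C|s|}.$$

Finally, let $|s|\le1/\eta$, which is at most $Y/4$. Then every $|\zeta_\rho|\le1/2$, so $P$ keeps its sign, and $\log|1+\zeta_\rho|\ge\operatorname{Re}\zeta_\rho-|\zeta_\rho|^2$. With (12) this gives (9). ∎

**Lemma 2.** *There are $B\ge A$ and $N_0$, depending only on $A,L,h_1,h_2$, such that (6) with $N\ge N_0$ implies $|\Gamma(x)|\ge e^{-BN}$ for some $x\in[0,BN]$.*

*Proof.* Take $x$ from Lemma 1, and put

$$\alpha(s)=\frac{\varphi(x+s)-\varphi(x)}{\varphi'(x)},\qquad \beta(s)=\frac{r(x+s)-r(x)}{r'(x)} .$$

Then

$$\alpha'(s)=\frac{F_1(x+s)}{F_1(x)}\cdot\frac{U(x)^2}{U(x+s)^2},$$

and similarly for $\beta'$. By (4), both derivatives satisfy the bounds in (8) and (9), with $C_1+2L$ in place of $C_1$. Also by (4),

$$C^{-1}e^{-L|s|}g(s)\le q_x(s)\le Ce^{L|s|}g(s).$$

As in Chebyshev's covariance inequality, write

$$\frac{2\Gamma(x)}{\varphi'(x)r'(x)}=\iint(\alpha(s)-\alpha(s'))(\beta(s)-\beta(s'))\,q_x(s)q_x(s')\,ds\,ds'.$$

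On the square $[-1/\eta,1/\eta]^2$ the integrand is nonnegative, since $\alpha$ and $\beta$ increase there. The part $[-1,1]^2$ contributes at least a constant $c_0>0$ independent of $\eta$.

If $\eta^2\le1/(16\tau)$, then $|\alpha(s)|$ and $|\beta(s)|$ are at most $|s|e^{C|s|+s^2/(16\tau)}$. Since $g(s)$ is proportional to $e^{-s^2/(4\tau)}$, the integrand is dominated by one fixed integrable function. Fix $\eta$ so small that the integral of this function outside the square is below $c_0/2$. Then (4) and (7) give

$$|\Gamma(x)|\ge\frac{c_0}{4}\,\frac{|F_1(x)F_2(x)|}{U(x)^4}\ge\frac{c_0}{4}\,e^{-(2C_1+4L)x}.$$

Since $x\le B_\eta N$, the lemma follows. ∎

### Two linear estimates

Part (a) below is the usual comparison of measures by polynomial approximation; compare Wu and Yang (2020).

**Lemma 3.** *(a) There is $A_0>0$, depending only on $L$ and $h_1$, such that a real measure $\lambda$ on $[-L,L]$ of total variation $W$ satisfies $\|\lambda\|\le C(1+W)/N$ whenever*

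$$\Bigl|\int e^{xa-a^2/h_1^2}\,d\lambda(a)\Bigr|\le e^{-A_0N}\quad\text{for all } x\in[0,N].$$

*(b) Under the hypothesis of Theorem 1, for each $D\ge1$ there is $c_*>0$ such that, for small $\varepsilon$ and $N=\lfloor c_*/\omega(\varepsilon)\rfloor$, both $|E_1|$ and $|E_2|$ are at most $e^{-DN}$ on $[-DN,DN]$.*

*Proof.* (a) Let $f$ be a test function for the norm. As a function of $y=e^a$, the product $f(a)e^{a^2/h_1^2}$ is bounded and Lipschitz on $[e^{-L},e^L]$. By (A4), it is within $C/N$ of a polynomial of degree $N$ in $y$ whose coefficients are at most $C^N$ in modulus. The hypothesis at $x=0,1,\dots,N$ gives

$$\Bigl|\int f\,d\lambda\Bigr|\le CW/N+(N+1)C^Ne^{-A_0N}.$$

Take $A_0$ large.

(b) Fix an integer $\ell\ge4e^2LD$, and interpolate $E_k$ at $\ell N$ equally spaced points of $I_k$. On the real line,

$$|E_k^{(p)}(y)|\le2L^2(2L)^pe^{2L|y|}.$$

For large $N$ and $|y|\le DN$, Lagrange's formula and its remainder give

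$$|E_k(y)|\le C\varepsilon\,(CDN)^{\ell N}+Ce^{2LDN}\frac{(4LDN)^{\ell N}}{(\ell N)!}.$$

The second term is at most $Ce^{(2LD-\ell)N}\le Ce^{-2DN}$. For $c_*\le1$ and small $\varepsilon$ one has $N\log N\le c_*\log(1/\varepsilon)$. So the first term is at most $\sqrt\varepsilon$ when $c_*$ is small. Both terms are $o(e^{-DN})$. ∎

### Proof of Theorem 1

Put $A=A_0+3L+1$, take $B$ from Lemma 2, and put $D=(4L+2)B$. Take $N$ from Lemma 3(b), with $\varepsilon$ small enough that $N$ is large.

For $x\in[0,BN]$, (4) and (5) give

$$|\Gamma(x)|\le Ce^{2Lx}\Bigl(|E_2(x)|+\int|E_1(x+s)|e^{L|s|}g(s)\,ds\Bigr).$$

Use Lemma 3(b) for $|s|\le N$ and the growth bound on $E_1$ for $|s|>N$. This yields

$$|\Gamma(x)|\le Ce^{4LBN}\bigl(e^{-DN}+e^{-N^2/(8\tau)}\bigr)<e^{-BN}.$$

By Lemma 2, (6) fails. So one of $|F_1|,|F_2|$ is below $e^{-AN}$ throughout $[0,N]$.

Suppose it is $|F_2|$, and put $\gamma=r(0)\le C$. Then $|r-\gamma|\le CNe^{(2L-A)N}$ on $[0,N]$. Hence both

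$$\tilde U-\gamma U=(r-\gamma)U\qquad\text{and}\qquad \tilde V-\gamma V=E_1/U+(r-\gamma)V$$

are at most $e^{-A_0N}$ in modulus there. Lemma 3(a) gives

$$\|\tilde\mu-\gamma\mu\|+\|\tilde\nu-\gamma\nu\|\le C/N.$$

Testing against the constant 1 gives $|1-\gamma|\le C/N$, and (a) follows.

Suppose it is $|F_1|$, and put $c=\varphi(0)\in[-L,L]$. The same argument applies to

$$V-cU=(\varphi-c)U\qquad\text{and}\qquad \tilde V-c\tilde U=E_1/U+(\varphi-c)\tilde U,$$

and gives (b).

The last assertion follows by letting $\varepsilon\to0$ and using the compactness of $[-L,L]$. ∎

### Proof of Theorem 2

(i) Let $\tilde\mu$ be the normalized image of $e^{2ab/h^2}d\mu(a)$ under $a\mapsto a+b$, and let $\tilde m=m(\cdot-b)$. The identity

$$e^{-(x-a-b)^2/h^2}e^{2ab/h^2}=e^{-(x-a)^2/h^2}e^{(2xb-b^2)/h^2}$$

shows that the numerator and denominator of (3) are multiplied by the same factor.

(ii) Take a normal design with mean $b$ and variance $v$, and let $m(a)=\cos(a-\vartheta)$. With $\gamma_k=h_k^2/(2v+h_k^2)$, direct integration gives

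$$\Phi_{h_k}(x)=e^{-v\gamma_k/2}\cos\bigl((1-\gamma_k)x+\gamma_kb-\vartheta\bigr).$$

The choice $b=2\pi/(\gamma_2-\gamma_1)$, $\vartheta=\gamma_1b$ gives the same two curves as $b=\vartheta=0$. The ratio $\gamma_1/(\gamma_2-\gamma_1)$ is a non-constant continuous function of $v$. So $v$ can be chosen with $\vartheta\notin2\pi\mathbb Z$.

(iii) Let $\mu=\tilde\mu$ be uniform on $[-1,1]$, let $m(a)=a$, and let $\tilde m=m+\psi$, where

$$\psi(\cos\theta)=\sin((N+1)\theta),\qquad 0\le\theta\le\pi.$$

The function $\psi$ is orthogonal in $L^2(\mu)$ to polynomials of degree below $N$.

Apply Cauchy's estimate to $a\mapsto e^{-(x-a)^2/h^2}$ on $|a|=\sqrt N$. For $N\ge4$, its Taylor polynomial of degree $N-1$ has error at most $2e^{N/h^2}N^{-N/2}$ on $[-1,1]$. At each of the given bandwidths, the curves therefore differ on $I$ by at most $\varepsilon_N=C^NN^{-N/2}$, and $\omega(\varepsilon_N)\sim2/N$.

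The function $f(a)=(1-a^2)\psi(a)/(N+3)$ is 1-Lipschitz and bounded by 1. Therefore

$$\|\tilde\nu-\nu\|\ge\frac1{2(N+3)}\int_0^\pi\sin^2((N+1)\theta)\sin^3\theta\,d\theta\sim\frac1{3N}.$$

Alternative (b) fails for large $N$, since $\inf_c\|\nu-c\mu\|$ is a fixed positive number. ∎

### Proof of Theorem 3

(i) Let $u_h$ and $v_h$ be the convolutions of $\mu$ and $\nu$ with $(x^2+h^2)^{-1}$. They are real analytic and $u_h>0$, so the assumed equalities hold on the whole line.

Expand these functions at infinity and work with formal power series in $1/x$. With $\partial=d/dx$,

$$\frac1{x^2+h^2}=\frac{\sin h\partial}{h\partial}\,x^{-2},\qquad u_h=\frac{\sin h\partial}{h\partial}\sum_{n\ge0}\frac{n+1}{x^{n+2}}\int a^n\,d\mu . \tag{13}$$

Thus the passage from $h_1$ to $h_2$ is given by the formal operator

$$T=\frac{h_1\sin h_2\partial}{h_2\sin h_1\partial}=1+t_2\partial^2+t_4\partial^4+\cdots,\qquad t_2=\frac{h_1^2-h_2^2}{6}\ne0 .$$

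Put $u=u_{h_1}=x^{-2}+\cdots$, $\varphi=v_{h_1}/u$ and $r=\tilde u_{h_1}/u$. Equality at $h_1$ gives $\tilde v_{h_1}=\varphi ru$. Equality at $h_2$ then gives

$$T(\varphi ru)\cdot Tu-T(\varphi u)\cdot T(ru)=0. \tag{14}$$

The left side is bilinear in $(\varphi,r)$ and vanishes if either argument is constant. So the constant terms of $\varphi$ and $r$ may be subtracted in (14).

Suppose that neither is constant, and that the remaining series have orders $k,l\ge1$ in $1/x$. The terms of (14) without derivatives cancel. The terms with two derivatives add up to $2t_2u^2\varphi'r'$, which has order exactly $k+l+6$. All other terms have order at least $k+l+8$. This is a contradiction.

Hence either $\varphi$ is a constant $c$, or $r$ equals its constant term 1. The operator in (13) is invertible, and moments determine compactly supported measures. The first case therefore gives $\nu=c\mu$ and $\tilde\nu=c\tilde\mu$. The second gives $(\mu,\nu)=(\tilde\mu,\tilde\nu)$.

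(ii), (iii) In case (ii), let $\mathcal V$ be spanned by $1$ and $e^{\pm a/h}$, $h\in H$. In case (iii), let $\mathcal V$ consist of the polynomials of degree at most 2. Put $n=\dim\mathcal V$. Choose $\delta>0$ with $n\delta\le1$ and, in case (iii), with $2n\delta<h_0$.

A nonzero element of $\mathcal V$ has at most $n-1$ real zeros. So there is a signed measure $\lambda$ on $\{0,\delta,\dots,n\delta\}$ that annihilates $\mathcal V$ and has $\lambda\{0\}\ne0$. Its reflection $\check\lambda$ about 0 also annihilates $\mathcal V$. Scale $\lambda$ so that its atoms have modulus at most $1/(4n+2)$.

Let $\mu$ be uniform on $\{k\delta:|k|\le n\}$, and put

$$\nu=\tilde\nu=\lambda,\qquad \tilde\mu=\mu+\check\lambda .$$

Both pairs belong to $\mathcal P_1$, the designs have the same support, and $m(0)\ne\tilde m(0)$.

For any $x$ and any $h\in H$, the function $a\mapsto K((x-a)/h)$ agrees with an element of $\mathcal V$ on at least one of $[0,n\delta]$ and $[-n\delta,0]$. Indeed, it has at most one break point in their union. If that point is 0, the function is continuous there from at least one side.

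If it agrees on the first interval, both numerators in (3) vanish. If it agrees on the second, the two denominators are equal, as are the numerators. In either case $\Phi_h(x)=\tilde\Phi_h(x)$. ∎

### Proof of Theorem 4

Recursion (2) gives

$$m_x[t]=\frac{\sum_{s\le t}\chi_i[s]K_x[s]}{\sum_{s\le t}K_x[s]}.$$

The summands are Lipschitz functions of the state and of $x$. By exponential stability, changing one noise value changes either sum by at most a constant. After division by $t$, their expectations are within $O(1/t)$ of the integrals in (3).

By (A5), each average deviates from its expectation by more than $t^{-1/3}$ with probability at most $2\exp(-t^{1/3}/C)$. Apply this at $t$ equally spaced points of $I$ and use the Borel–Cantelli lemma. The denominators are bounded below on $I$. So, almost surely, both recursive curves are within $O(t^{-1/3})$ of their limits, uniformly on $I$. The curves of the fitted pair have the same property.

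Since $m$ is not constant, $\inf_c\|\nu-c\mu\|>0$. Alternative (b) of Theorem 1 is therefore excluded for large $t$, and (a) gives the stated rate.

Now consider the two integrals defining $\hat m_t(x)$. Replacing the fitted pair by the true one changes each by

$$O\bigl(b_t^{-1}\log\log t/\log t\bigr)=o(b_t).$$

The triangular kernel is a mixture of indicators of symmetric intervals. By (A6), for $\mu$-almost every $x$ the true denominator is eventually at least a positive multiple of $b_t$, and the true ratio tends to $m(x)$. Hence $\hat m_t(x)\to m(x)$. ∎

## 4. CONCLUSIONS

Whether the bias of a fixed bandwidth destroys information depends on the kernel. Among the six kernels considered, the Gaussian and Cauchy kernels are the only ones for which finitely many limit curves determine the regression of every bounded system. For both, any two bandwidths suffice.

For the Gaussian kernel, two is the exact number. For a non-constant regression, the two curves give the same order of stability as deconvolution with a known design. Boundedness, which Chernyshov uses to obtain convergence, is also needed for this identifiability.

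It remains open whether one Cauchy bandwidth suffices. The counterexamples in Theorem 3 use discrete designs, and no efficient method is claimed for the fitting step in Theorem 4.

## APPENDIX. STANDARD RESULTS USED IN THE PROOFS

Zeros are counted with multiplicity.

**(A1) Blaschke's inequality.** Let $f$ be holomorphic with $|f|\le1$ in $\operatorname{Re}z>-N$, and let $f(x_0)\ne0$. For each zero $\rho$, put $b_\rho(z)=(z-\rho)/(z+2N+\bar\rho)$. Then $|f(x_0)|\le\prod|b_\rho(x_0)|$, and consequently

$$\sum_\rho\bigl(1-|b_\rho(x_0)|^2\bigr)\le-2\log|f(x_0)|.$$

**(A2) Landau's lemma** (Titchmarsh, 1986, Section 3.9, Lemma α). Let $f$ be holomorphic on $|z-z_0|\le R$, with $|f(z)/f(z_0)|<e^G$ and $G>1$. Then, with an absolute constant $C$,

$$\Bigl|\frac{f'}{f}(z)-\sum_{|\rho-z_0|\le R/2}\frac1{z-\rho}\Bigr|\le \frac{CG}{R}\qquad\text{for } |z-z_0|\le R/4.$$

By Jensen's formula, the sum has at most $G/\log2$ terms.

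**(A3) A Boole–Loomis inequality** (compare Loomis, 1946). For a real polynomial $P$ of degree $n$, the set of real $x$ with $|P'(x)/P(x)|\ge1$ has length at most $2\pi n$.

For completeness, put $\Psi(z)=\sum_\rho(z-\operatorname{Re}\rho+i|\operatorname{Im}\rho|)^{-1}$, summed over the zeros of $P$. On the real line, $P'/P=\operatorname{Re}\Psi$. In the upper half-plane, $\operatorname{Re}(i\Psi)\ge0$. So the rational function $w=i\Psi/(1+i\Psi)$ is bounded there. It has $\operatorname{Re}w\ge0$, and $\operatorname{Re}w\ge1/2$ wherever $|\Psi|\ge1$. Since $w=in/z+O(z^{-2})$ at infinity, Cauchy's theorem gives $\int_{\mathbb R}\operatorname{Re}w\,dx=\pi n$, which proves the claim.

**(A4) Jackson's and Bernstein's estimates** (DeVore and Lorentz, 1993). On a fixed compact interval, a 1-Lipschitz function is within $C/N$ of a polynomial of degree $N$. A polynomial of degree $N\ge1$ bounded by 1 on that interval has coefficients of modulus at most $C^N$. The constants depend only on the interval.

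**(A5) Bounded differences** (McDiarmid, 1989). Suppose that a function of $t$ independent variables changes by at most $c$ when one variable is changed. Then it deviates from its mean by more than $y$ with probability at most $2\exp(-2y^2/(tc^2))$.

**(A6) Differentiation of measures** (Mattila, 1995, Chapter 2). For $\mu$-almost every $x$, as $b\to0$,

$$\frac{\nu[x-b,x+b]}{\mu[x-b,x+b]}\to m(x)\qquad\text{and}\qquad \liminf\frac{\mu[x-b,x+b]}{b}>0 .$$

## REFERENCES

Carroll, R.J., J.D. Maca and D. Ruppert (1999). "Nonparametric regression in the presence of measurement error", *Biometrika*, **86**, pp. 541-554.

Chernyshov, K. (n.d.). "Almost sure convergence under estimating conditional mean based on dependent data", Institute of Control Sciences, Moscow.

Cook, J.R. and L.A. Stefanski (1994). "Simulation-extrapolation estimation in parametric measurement error models", *J. Amer. Statist. Assoc.*, **89**, pp. 1314-1328.

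Cruz Cortés, E. and C. Scott (2017). "Consistent kernel density estimation with non-vanishing bandwidth", arXiv:1705.08921.

DeVore, R.A. and G.G. Lorentz (1993). *Constructive Approximation*, Springer.

Fan, J. and Y.K. Truong (1993). "Nonparametric regression with errors in variables", *Ann. Statist.*, **21**, pp. 1900-1925.

Härdle, W. (1986). "A note on jackknifing kernel regression function estimators", *IEEE Trans. Inform. Theory*, **32**, pp. 298-300.

Hayes, M.H., J.S. Lim and A.V. Oppenheim (1980). "Signal reconstruction from phase or magnitude", *IEEE Trans. Acoust. Speech Signal Process.*, **28**, pp. 672-680.

Jaming, Ph. (2014). "Uniqueness results in an extension of Pauli's phase retrieval problem", *Appl. Comput. Harmon. Anal.*, **37**, pp. 413-441.

Loomis, L.H. (1946). "A note on the Hilbert transform", *Bull. Amer. Math. Soc.*, **52**, pp. 1082-1086.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press.

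McDiarmid, C. (1989). "On the method of bounded differences", *Surveys in Combinatorics*, Cambridge University Press, pp. 148-188.

Nadaraya, E.A. (1964). "On estimating regression", *Theor. Probability Appl.*, **9**, pp. 141-142.

Tanaka, N. (2026). "Regression functions as fields on covariate space: evolution equations, the Hessian, and identification", arXiv:2610.37500.

Titchmarsh, E.C. (1986). *The Theory of the Riemann Zeta-Function*, 2nd ed., Oxford University Press.

Watson, G.S. (1964). "Smooth regression analysis", *Sankhyā Ser. A*, **26**, pp. 359-372.

Wu, Y. and P. Yang (2020). "Optimal estimation of Gaussian mixtures via denoised method of moments", *Ann. Statist.*, **48**, pp. 1981-2007.
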